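# Limits of the Axiomatic Approach to Hierarchical Clustering of Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate how far the axiomatic theory of hierarchical clustering of Thomann, Steinwart, and Schmid extends to measures with overlapping parts of different dimensions. For a uniform measure on a manifold plus a Morse density, we show under a regularity condition that the axioms can be satisfied if and only if the density is constant on the manifold. Otherwise they force arbitrarily many clusters. For one explicit measure on the $d$-dimensional cube we determine all trees that the continuity axiom prescribes simultaneously: they are the binary trees with at least $d$ leaves and Strahler number at most $d$. Finally, we prove impossibility theorems in which the clustering base may be chosen freely.

## 1 Introduction

Data often consist of parts of different dimensions, such as a filament in background noise. Their distribution has no Lebesgue density, so the level set tree of Hartigan (1975) does not say what their clusters are.

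Thomann, Steinwart, and Schmid (2015), cited below as TSS, give a definition that needs no density. The user declares some elementary measures to be single clusters, and axioms of additivity and continuity propagate this choice. Their main theorem shows that the outcome is unique under a hypothesis called subadditivity. For overlapping parts of different dimensions, they verify this hypothesis when the lower dimensional part lies on a level set of the higher dimensional one.

This is a rare coincidence, which suggests the following questions: *Is it needed only for the proof, or do the axioms require it? How much ambiguity remains without it? Can a better choice of elementary measures avoid it?*

Theorem 4 answers the first question for a manifold in a smooth background: off the level sets the axioms are contradictory. Theorem 6 answers the second with a complete list of the competing trees for one measure. Theorems 7 and 9 address the third. The main tool is Lemma 11, which builds admissible approximations with a prescribed limit tree.

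### 1.1 Related Work

For finite data, Kleinberg (2002) showed that three natural axioms for flat clustering are incompatible. Carlsson and Mémoli (2010) and Kuroda et al. (2026) obtained positive results for hierarchies. At the population level, Arias-Castro and Coda (2025) derive Hartigan's tree from axioms for piecewise constant densities. Their theory concerns densities only.

For singular measures, Rinaldo and Wasserman (2010) treat mixtures with disjoint supports, and Balakrishnan et al. (2013) estimate cluster trees on a manifold with clutter. Chen (2019) defines a tree for overlapping parts by ordering points first by local dimension and then by density. These definitions are not axiomatic.

The closest earlier result is in Section 1.2 of TSS. There an interval is cut in two to show that unrestricted continuity is inconsistent, and *adapted* approximations are introduced to exclude such cuts. We use the same cut and show that adaptedness does not exclude it in mixed dimension. The discretization of levels in Lemma 11 follows their treatment of densities, and joining sets through a single point appears in their examples. We know of no earlier converse to their uniqueness theorem.

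### 1.2 Spirit of the Construction

Put the density $f(x)=3-x_1-x_2$ on the unit square, and add the same density, with respect to length, on the bottom edge. Cut the edge at its midpoint and let a level $\lambda$ rise.

Up to $\lambda=2$, the region $\{f>\lambda\}$ contains both halves of the edge. At $\lambda=2$ the right half no longer fits and becomes a cluster of its own. The left half follows at $\lambda=5/2$.

Adaptedness tests a split by comparing direct siblings. The two halves leave the region at different levels, so they are never compared with each other. Each is compared with a two-dimensional set, and these splits pass the test. The same works for any number of pieces, and with more dimensions it can be repeated inside each piece.

## 2 The Axioms

In this section we recall the framework of TSS. We work in $\mathbb R^d$ with $d\ge2$. We write $\mathcal H^j$ for the $j$-dimensional Hausdorff measure and $\mu|_A:=\mu(\cdot\cap A)$. The measures to be clustered are finite, non-zero Borel measures.

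**Definition 1.** A **clustering base** $(\mathcal A,\mathcal Q,\perp)$ consists of non-empty closed **base sets** $A\in\mathcal A$, probability measures $\mathcal Q=(Q_A)_{A\in\mathcal A}$, and a symmetric relation $\perp$ on Borel sets, such that:

- **Fittedness:** $\operatorname{supp}Q_A=A$.
- **Flatness:** $Q_{A'}|_A=Q_{A'}(A)\,Q_A$ for base sets $A\subset A'$.
- **Separation:** $\perp$ implies disjointness and passes to subsets. A base set covered by finitely many pairwise separated closed sets lies in one of them.
- **Stability:** if $A_1\subset A_2\subset\dots$ are base sets with $A_n\perp B$ for all $n$, then $\bigcup_nA_n\perp B$.

Positive multiples of the $Q_A$ are **base measures**. We write $\perp_\emptyset$ for disjointness. For this relation all base sets are connected.

A **forest** $F$ is a finite family of non-empty Borel sets, any two of which are nested or separated. Its maximal members are **roots** and its minimal members are **leaves**. Distinct members with the same strict supersets in $F$ are **direct siblings**; this includes distinct roots. The **structure** $s(F)$ consists of the roots and of all members that have a direct sibling.

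A **simple measure** on a forest $F\subset\mathcal A$ is a sum $Q=\sum_{A\in F}\alpha_AQ_A$ with all $\alpha_A>0$. The **level** of $A\in F$ is the base measure $\sum_{A'\in F,\,A'\supset A}\alpha_{A'}Q_{A'}|_A$. Let $\mathcal Q_P(B)$ be the set of base measures $\mathfrak b\le P$ whose support contains $B$.

**Definition 2.** A simple measure on $F$ is **$P$-adapted** if all direct siblings $A_1,A_2\in F$, with levels $\mathfrak a_1,\mathfrak a_2$, are:

- **grounded:** if they are roots, then $\mathcal Q_P(A_1\cup A_2)=\emptyset$;
- **fine:** each $\mathfrak b\in\mathcal Q_P(A_1\cup A_2)$ is majorized by a base measure below $P$ whose support contains $A_1$ and all its direct siblings;
- **strictly motivated:** for some $\alpha\in(0,1)$, no $\mathfrak b\in\mathcal Q_P(A_1\cup A_2)$ satisfies $\mathfrak b\ge\alpha\mathfrak a_1$ or $\mathfrak b\ge\alpha\mathfrak a_2$.

Suppose that simple measures $Q_n$ on $F_n$ increase setwise to $P$, and that there are order isomorphisms $s(F_n)\to s(F_{n+1})$ mapping every set to a superset. The unions along these isomorphisms form a forest, called an **isomonotone limit** of $P$. It is an **adapted limit** if all $Q_n$ are $P$-adapted. We identify two forests for $P$ if some isomorphism between them changes each set only by a $P$-null set.

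An **additive clustering** assigns to each measure $P$ in its domain a forest $c(P)=s(c(P))$ such that

- $c(Q_A)=\{A\}$ and $c(\alpha P)=c(P)$ for $\alpha>0$;
- $c(P_1+\dots+P_k)=\bigcup_ic(P_i)$ if the supports are pairwise separated;
- $c(\mathfrak a+P)=s(\{A\}\cup c(P))$ if $\mathfrak a$ is a base measure on $A\supset\operatorname{supp}P$.

The domain must contain $\mathcal Q$ and be closed under these operations. The clustering is **continuous** if, in addition, $c(P)$ equals every adapted limit of $P$. Hence a measure with two different adapted limits lies in the domain of no continuous clustering.

The base is **$P$-subadditive** if for all base measures $\mathfrak a,\mathfrak a'\le P$ on $A,A'$ with $P(A\cap A')>0$, some $\mathfrak b\in\mathcal Q_P(A\cup A')$ majorizes $\mathfrak a$ or $\mathfrak a'$. Let $\mathcal P_{\mathcal A}$ be the set of measures $P$ that have an adapted limit and for which the base is $P$-subadditive.

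**Theorem 3 (TSS, Section 3.4).** *Every $P\in\mathcal P_{\mathcal A}$ has exactly one adapted limit $c_{\mathcal A}(P)$, and $c_{\mathcal A}$ is a continuous clustering on $\mathcal P_{\mathcal A}$.*

## 3 Mixed Dimensions

In this section we study the bases that TSS use for mixed dimensions. Let $\mathcal A_0$ be the singletons. For $j\ge1$, let $\mathcal A_j$ be the connected finite unions of bi-Lipschitz images of the closed unit ball of $\mathbb R^j$.

For non-empty $S\subset\{0,\dots,d\}$, the **Hausdorff base with dimensions $S$** has the base sets $\bigcup_{j\in S}\mathcal A_j$, the measures $Q_A\propto\mathcal H^j|_A$ for $A\in\mathcal A_j$, and the relation $\perp_\emptyset$ (TSS, Section 4.3).

### 3.1 A Manifold in a Background Density

A **Morse density** is a smooth, integrable $f\colon\mathbb R^d\to(0,\infty)$ that vanishes at infinity and has finitely many critical points, all non-degenerate and with distinct values.

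Let $M$ be a compact, connected, smooth submanifold without boundary, of dimension $1\le m\le d-1$. We call $(f,M)$ **regular** if $\min_Mf$ is a regular value of $f$. If $m=d-1$ and $f|_M$ is not constant, we also require that $f|_M$ has finitely many critical points, whose values are distinct and are regular values of $f$.

**Theorem 4.** *Consider a Hausdorff base whose dimensions include $m$ and $d$. Let $f$ be a Morse density, let $(f,M)$ be regular, and for $\varepsilon>0$ put*
$$P:=f\,\mathcal H^d+\varepsilon\,\mathcal H^m|_M .$$

*(a) If $f$ is constant on $M$, then $P\in\mathcal P_{\mathcal A}$.*

*(b) Otherwise, for every $k$, the measure $P$ has an adapted limit with more than $k$ leaves.*

*Hence $P$ lies in the domain of a continuous clustering if and only if $f$ is constant on $M$.*

Within this model, the domain in Theorem 3 therefore cannot be enlarged by a single measure.

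**Example (a Gaussian and a circle).** Let $f$ be the standard Gaussian density in the plane, and let $M$ be the unit circle with center $z$, where $|z|\neq1$. For $z=0$ the axioms determine the clustering. For $z\ne0$ they are contradictory, however small $|z|$ and $\varepsilon$ are.

The theorem also tells us which dimensions can be combined safely.

**Corollary 5.** *For the Hausdorff base with dimensions $S$, every measure has at most one adapted limit if and only if $S$ contains at most one positive number.*

### 3.2 All Adapted Limits of One Measure

Our next goal is to measure the ambiguity exactly. A tree is **binary** if every inner node has two children. The **Strahler number** (Strahler, 1952) of a leaf is $1$. For an inner node it is the larger of its children's numbers, plus one if they are equal. The number of a tree is that of its root.

We call a base with relation $\perp_\emptyset$ **polyhedral** if, for $1\le j\le d$, the measure $\mathcal H^j|_A$ is a base measure whenever $A$ is a connected finite union of $j$-dimensional convex polytopes. Arbitrary further base sets are allowed. The Hausdorff base with all dimensions is polyhedral.

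**Theorem 6.** *Let $X_j:=[0,1]^j\times\{0\}^{d-j}$, $f(x):=d+1-x_1-\dots-x_d$, and*
$$P_d:=\sum_{j=1}^d f\,\mathcal H^j|_{X_j}.$$
*For every polyhedral base, a forest is isomorphic to an adapted limit of $P_d$ if and only if it is a binary tree with at least $d$ leaves and Strahler number at most $d$.*

In particular, every binary tree with between $d$ and $2^d-1$ leaves is an adapted limit of this one measure. The complete binary tree with $2^d$ leaves is not.

## 4 Arbitrary Clustering Bases

One might hope to avoid these problems by designing another base. In this section we first keep subadditivity and then drop it.

### 4.1 Subadditive Bases

The next result makes no assumption on the form of the base measures.

**Theorem 7.** *Let $(\mathcal A,\mathcal Q,\perp)$ be a clustering base.*

*(a) Suppose that the uniform distributions on all closed balls and segments have isomonotone limits. Then there are a ball $K$ and a compact subset $C$ of a line such that the base is not subadditive for $\mathcal H^d|_K+\mathcal H^1|_C$. If all base sets are connected, $C$ can be taken to be a segment.*

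*(b) Suppose that all base sets are connected and that every Gaussian on a line has an isomonotone limit with one root. Let $P_0\ll\mathcal H^d$ have an adapted limit with more than one member. Then there is a line $L$ such that, for all Gaussians $\nu$ on $L$ and all $\varepsilon>0$, the base is not subadditive for $P_0+\varepsilon\nu$.*

Here a Gaussian on a line has positive variance along that line. Part (b) immediately gives an impossibility result in the style of Kleinberg.

**Corollary 8.** *No clustering base with connected base sets has all three of the following properties:*

1. *$\mathcal P_{\mathcal A}$ contains all finite Gaussian mixtures, singular covariances included.*
2. *Every Gaussian has exactly one cluster.*
3. *Some finite mixture of non-singular Gaussians has more than one cluster.*

### 4.2 Beyond Subadditivity

Let $K$ be the closed unit ball, and identify the first coordinate axis with $\mathbb R$. We consider the **lollipop** and the **skewer**,
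$$P_{\rm lol}:=\mathcal H^d|_K+\mathcal H^1|_{[0,2]},\qquad P_{\rm sk}:=\mathcal H^d|_K+\mathcal H^1|_{[-2,2]}.$$

Call a clustering **monotone** if adding mass never splits a root: for $P\le P'$ in its domain, each root of $c(P)$ lies $P$-almost surely in one root of $c(P')$. This is an analogue of the functoriality of Carlsson and Mémoli (2010).

**Theorem 9.** *Suppose that the uniform distributions on all closed balls and segments are base measures.*

*(a) If the relation is $\perp_\emptyset$, then the skewer has no adapted limit or the lollipop has at least two.*

*(b) For any separation relation, $c_{\mathcal A}$ is monotone. No monotone additive clustering assigns to the lollipop one of its isomonotone limits.*

Part (b) applies to every replacement for adaptedness. Any rule that selects an isomonotone limit of the lollipop must give up additivity or monotonicity. Our other results concern the axioms as stated, and they leave room for a different continuity axiom. We also do not claim that subadditivity is necessary for every individual measure.

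## 5 Proofs

### 5.1 Proofs for Section 3

#### 5.1.1 Constructing Adapted Limits

Fix a base with relation $\perp_\emptyset$. Consider a finite measure $P=\sum_{j\in J}f_j\,\mathcal H^j|_{X_j}$, where $J\subset\{1,\dots,d\}$, each $X_j$ is closed, and $f_j\colon X_j\to(0,\infty)$ is continuous.

We call $P$ **layered** if every base measure below $P$ has the form $h\,\mathcal H^j|_A$, with $j\in J$, support $A\subset X_j$, and $h\le f_j$ on $A$. We call $j$ its **dimension** and $h$ its **height**. Since $0<\mathcal H^j(A)<\infty$, such a set $A$ contains none of larger dimension. Moreover, for base measures,
$$\mathfrak a\le\mathfrak b\le P\quad\Longrightarrow\quad \mathfrak b\text{ has the dimension of }\mathfrak a\text{ and at least its height.}\tag{1}$$

For each $j\in J$, fix a family $\mathcal C_j$ of base sets $A\subset X_j$ with $Q_A\propto\mathcal H^j|_A$, closed under unions of two intersecting members.

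**Definition 10.** A **blueprint** is a finite binary tree whose nodes $v$ carry a dimension $j_v\in J$, numbers $0\le a_v<b_v<\infty$, and a set $U_v\subset\{f_{j_v}>a_v\}$. Writing $f_v:=f_{j_v}$ and $U_v(\lambda):=U_v\cap\{f_v>\lambda\}$, we require:

**(B1)** For $\lambda\in(a_v,b_v)$, the set $U_v(\lambda)$ is the union of an increasing sequence in $\mathcal C_{j_v}$.

**(B2)** The children $u,w$ of an inner node $v$ have disjoint sets $U_u,U_w\subset U_v\cap\{f_v\ge b_v\}$. They can be named so that $j_u=j_v$, $a_u=b_v$, and one of the following holds.

- *Split:* $j_w=j_v$, $a_w=b_v$, and $U_u,U_w$ lie in different connected components of $\{f_v>b_v\}$.
- *Graft:* $j_w<j_v$, $a_w=0$, and $\inf_{U_w}f_v=b_v$. For each $\lambda\in(a_v,b_v)$, every member of $\mathcal C_{j_w}$ inside $U_w$ lies in a member of $\mathcal C_{j_v}$ inside $U_v(\lambda)$.

**(B3)** For each $j\in J$ and $\mathcal H^j$-almost every $x\in X_j$, there is a node $v$ with $j_v=j$, $x\in U_v$, and $f_j(x)\le b_v$.

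**Lemma 11.** *If $P$ is layered, the sets $U_v$ of a blueprint form an adapted limit of $P$, which is isomorphic to the underlying tree.*

**Proof of Lemma 11:** *Choice of heights.* For each $v$ choose non-empty finite sets $\Lambda_{v,1}\subset\Lambda_{v,2}\subset\dots$ whose union is a dense subset of $(a_v,b_v)$. We do this last for the children $w$ of grafts. For such a $w$, with parent $v$ and sibling $u$, first pick $x_{w,n}\in U_w$ with
$$f_v(x_{w,n})<\min\Lambda_{u,n}.\tag{2}$$
This is possible because $\inf_{U_w}f_v=a_u$. Since $a_w=0$, we can then arrange $\min\Lambda_{w,n}<f_w(x_{w,n})$.

*Choice of sets.* Fix sequences $E_{v,\lambda,n}\uparrow U_v(\lambda)$ as in (B1). Finitely many members of $\mathcal C_{j_v}$ inside $U_v(\lambda)$ all meet some $E_{v,\lambda,n}$. Hence they lie in a single member of $\mathcal C_{j_v}$ inside $U_v(\lambda)$.

Using this and (B2), choose sets $A_{v,\lambda,n}\in\mathcal C_{j_v}$ inside $U_v(\lambda)$ for $\lambda\in\Lambda_{v,n}$. We proceed by induction on $n$, then from the leaves to the root, and then by decreasing $\lambda$. Writing $R_{v,n}$ for the set with $\lambda=\min\Lambda_{v,n}$, we require that

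- $A_{v,\lambda,n}$ contains $E_{v,\lambda,n}$, and also $A_{v,\lambda,n-1}$ if this is defined;
- $A_{v,\lambda,n}$ contains $A_{v,\lambda',n}$ for $\lambda'>\lambda$, and $R_{u,n}$ for each child $u$ of $v$;
- $x_{w,n}\in R_{w,n}$ for the child $w$ of a graft.

For fixed $n$ these sets form a tree $F_n$. Its only direct siblings are the pairs $R_{u,n},R_{w,n}$ belonging to the children of a node. Thus $s(F_n)=\{R_{v,n}\}_v$ is isomorphic to the given tree. Moreover, $R_{v,n}\uparrow U_v$.

*The measures.* For $A\in F_n$, let $h(A)$ be the largest $\lambda$ for which $A$ occurs as some $A_{v,\lambda,n}$. Let $h^-(A)$ be the value of $h$ at the parent of $A$ in $F_n$ if that parent exists and has the same dimension, and $0$ otherwise. By (B2), $h(A)>h^-(A)$. Therefore
$$Q_n:=\sum_{A\in F_n}\bigl(h(A)-h^-(A)\bigr)\,\mathcal H^{\dim A}|_A$$
is simple on $F_n$. By telescoping, the level of $A$ has height $h(A)$, and
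$$Q_n=\sum_jg_{j,n}\mathcal H^j,\qquad g_{j,n}(x):=\max\bigl(\{0\}\cup\{\lambda: j_v=j,\ x\in A_{v,\lambda,n}\}\bigr).$$
We have $g_{j,n}\le g_{j,n+1}\le f_j$. If $x$ and $v$ are as in (B3), then $x\in A_{v,\lambda,n}$ eventually for every chosen height $\lambda<f_j(x)$ of $v$. Hence $g_{j,n}(x)\to f_j(x)$, and $Q_n\uparrow P$.

*Adaptedness.* There is one root and siblings come in pairs, so they are grounded and fine. To check strict motivation, let $\mathfrak b\in\mathcal Q_P(R_{u,n}\cup R_{w,n})$.

At a split, choose $\alpha<1$ such that $\alpha h(R_{u,n})$ and $\alpha h(R_{w,n})$ exceed $b_v$. If $\mathfrak b$ majorized $\alpha$ times either level, then by (1) its connected support would lie in $\{f_v>b_v\}$. This contradicts (B2).

At a graft, use (2) to choose $\alpha<1$ with $\alpha h(R_{u,n})>f_v(x_{w,n})$. If $\mathfrak b$ majorized $\alpha$ times the level of $R_{u,n}$, its support would miss $x_{w,n}$. If it majorized $\alpha$ times the level of $R_{w,n}$, it would have dimension $j_w$, so its support could not contain $R_{u,n}$. ∎

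#### 5.1.2 Proof of Theorem 4

**Proof of Theorem 4:** We first check that $P$ is layered, with $X_d=\mathbb R^d$, $f_d=f$, $X_m=M$, and $f_m=\varepsilon$. A base measure below $P$ on a set of $\mathcal A_j$ with $j<d$ is below $\varepsilon\mathcal H^m|_M$, which forces $j=m$. The bounds on the heights follow from fittedness and continuity. Take $\mathcal C_d:=\mathcal A_d$, and let $\mathcal C_m$ be the members of $\mathcal A_m$ inside $M$.

*Step 1: cutting $M$.* We choose a finite set $Z\subset M$ and finitely many disjoint, connected, relatively open **pieces** $N\subset M\setminus Z$. They will cover $\mathcal H^m$-almost all of $M$, and the numbers $\rho(N):=\inf_Nf$ will be distinct regular values of $f$.

In case (a), let $Z=\emptyset$ and let $M$ be the only piece.

In case (b), let $Z$ be the set of local maxima of $f|_M$ if $m=d-1$, and $Z=\emptyset$ otherwise. The differential of $f|_M$ is non-zero somewhere, so some chart of $M$ has $f$ as its first coordinate. Choose a small closed box $R$ in this chart such that $f(R)$ avoids $\min_Mf$, the critical values of $f$, and, if $m=d-1$, the critical values of $f|_M$. Cut the interior of $R$ along $k-1$ level sets into $k$ open boxes. The pieces are these boxes and the components of $M\setminus(R\cup Z)$.

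If $(m,d)\ne(1,2)$, the set $M\setminus(R\cup Z)$ is connected, and the infimum of $f$ on it is $\min_Mf$. If $(m,d)=(1,2)$, then $M\setminus Z$ consists of arcs, each with exactly one local minimum. Removing $R$ splits one arc into a part containing its minimum and a part with infimum $\max_Rf$. In both cases the infima are distinct and regular, and there are more than $k$ pieces.

*Step 2: the tree.* As $\lambda$ increases, the components of $\{f>\lambda\}$ can split or vanish only at critical values. At such a value at most one component is affected, and it vanishes or splits in two. This holds because passing a non-degenerate critical point attaches a single cell (Milnor, 1963, Theorems 3.1 and 3.2).

We thus obtain a finite binary tree with data $(C_t,a_t,b_t)$ as follows. The set $C_t$ is a component of $\{f>a_t\}$, with $a_t=0$ at the root. The set $C_t\cap\{f>\lambda\}$ is non-empty and connected for $a_t\le\lambda<b_t$. At the critical value $\lambda=b_t$ it is empty or consists of the two sets of the children, whose intervals start at $b_t$.

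For each piece $N$ there is exactly one $t$ with $N\subset C_t$ and $a_t<\rho(N)<b_t$. Subdivide $(a_t,b_t)$ at all such values $\rho(N)$, and replace $t$ by a path with one node per subinterval. The last node inherits the children of $t$. The node whose interval ends at $\rho(N)$ receives as its second child a leaf $w$ with
$$(j_w,a_w,b_w,U_w):=(m,0,\varepsilon,N).$$
A node $v$ of the path, with subinterval $(a_v,b_v)$, receives $j_v:=d$ and
$$U_v:=\Bigl(\bigl(C_t\cap\{f>a_v\}\bigr)\setminus(M\setminus Z)\Bigr)\ \cup\ \bigcup\{N: N\subset C_t,\ \rho(N)\ge b_v\}.$$

Condition (B3) holds for $j=m$ at all points of the pieces. For $j=d$ and $x\notin M$, it follows by descending from the root until $f(x)\le b_v$. Condition (B2) holds by construction, apart from the covering requirement at grafts, which we check next.

*Step 3: exhaustion.* If countably many members of $\mathcal C_j$ have a connected intersection graph, their union is an increasing union of members of $\mathcal C_j$. Applied to small coordinate balls, this gives (B1) for the pieces.

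Now let $v$ be a node of the path replacing $t$, let $\lambda\in(a_v,b_v)$, and put $O:=C_t\cap\{f>\lambda\}$. The set $U_v(\lambda)\setminus Z$ is open and lies between $O\setminus M$ and $O$. Let $\mathcal D$ consist of all closed balls with rational center and radius inside this set. For each $z\in Z\cap O$, add two small closed balls in $O$ that meet $M$ only at $z$ and touch it from opposite sides.

Then $\bigcup\mathcal D=U_v(\lambda)$, and each compact subset of a piece in $U_v$ is covered by finitely many of the balls. So (B1) and the covering requirement follow once we show that the intersection graph of $\mathcal D$ is connected.

In case (a) this holds because $U_v(\lambda)=O$. If $m\le d-2$, it holds because $O\setminus M$ is connected and dense in $O$.

It remains to treat case (b) with $m=d-1$. Color each point of $O\setminus M$ by the component of the graph whose balls contain it. This coloring is locally constant, and every ball contains colored points. Near a point of $O\cap M$, the set $O\setminus M$ has two sides. Whether they have the same color is locally constant along $O\cap M$, and they do have the same color at the points of $Z$.

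Every component of $O\cap M$ is a component of $M\cap\{f>\lambda\}$, so by compactness it contains a point of $Z$. Hence the two sides agree everywhere, and the coloring extends to a locally constant function on the connected set $O$. There is therefore only one color.

Lemma 11 now gives an adapted limit in which every piece is a leaf. This proves (b).

*Step 4: subadditivity in case (a).* Let $f=\rho$ on $M$, and take two base measures below $P$ with intersecting supports. If their dimensions agree, use the union of the supports with the smaller height.

Otherwise one of them is $h\mathcal H^d|_A$, where $A$ meets $M$, so that $h\le\rho$. Let $D$ be the component of $\{f\ge\rho\}$ containing $M$. Since $\rho$ is a regular value, $D$ is a compact, connected, smooth $d$-manifold with boundary, and hence $D\in\mathcal A_d$. The base measure $h\mathcal H^d|_{A\cup D}$ has the required properties. Thus $P\in\mathcal P_{\mathcal A}$. The final assertion follows from Theorem 3. ∎

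**Proof of Corollary 5:** Suppose that $S$ has at most one positive element, and take two base measures below some $P$ with intersecting supports. If their dimensions agree, use the union with the smaller height. Otherwise one support is a point of the other, and we use the base measure on the larger set. So the base is $P$-subadditive, and Theorem 3 applies.

Conversely, let $1\le m<j$ be in $S$. Apply Theorem 4(b) in $\mathbb R^j\subset\mathbb R^d$ to the standard Gaussian and the unit sphere in $\mathbb R^{m+1}$ with center $(2,0,\dots,0)$. All base measures below the resulting measure are supported in $\mathbb R^j$, so adaptedness means the same in both spaces. ∎

#### 5.1.3 Proof of Theorem 6

**Proof of Theorem 6:** Let $\mathfrak b\le P_d$ be a base measure on $B$, and let $j$ be minimal with $B\subset X_j$. Put $X_0:=\emptyset$. By fittedness $\mathfrak b(B\setminus X_{j-1})>0$, so $\mathcal H^j(B)>0$. Flatness inside $X_j$ gives $\mathfrak b=h\mathcal H^j|_B$, and continuity gives $h\le f$ on $B$. Thus $P_d$ is layered.

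*Necessity.* Let $Q_n$ on $F_n$ yield an adapted limit. Since $\mathcal H^d|_{X_d}\le P_d$, groundedness allows only one root.

Suppose that two direct siblings have levels of the same dimension $j$ and of heights $h\le h'$. Both lie in the polytope $Y:=X_j\cap\{f\ge h\}$. The base measure $h\mathcal H^j|_Y\le P_d$ majorizes the first level, which contradicts strict motivation. So direct siblings have different dimensions.

Suppose next that there are three direct siblings, of dimensions $i<j<k$. The support of $\mathcal H^j|_{X_j}\le P_d$ contains the first two. By (1), no base measure between it and $P_d$ has the third in its support. This contradicts fineness.

Hence $s(F_n)$ is a binary tree. The children of a node have different dimensions, neither exceeding that of the node. By induction, the Strahler number of a node is at most its dimension.

Finally, write $Q_n=\sum_jg_{j,n}\mathcal H^j$, where $g_{j,n}(x)$ is the largest height of a $j$-dimensional level whose support contains $x$. Then $g_{j,n}\uparrow f$ almost everywhere on $X_j$. Choose points of convergence $y_j\in X_j$ with $f(y_1)<\dots<f(y_d)$, by moving successively closer to the origin.

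For large $n$ there are nodes $A_j\ni y_j$ of dimension $j$ whose levels, for $j\ge2$, have height above $f(y_{j-1})$. For $i<j$ we have $y_i\notin A_j$, and also $A_j\not\subset A_i$ by dimension. So $A_1,\dots,A_d$ are pairwise disjoint. Thus $F_n$, and with it $s(F_n)$, has at least $d$ leaves.

*Sufficiency.* Take a tree as in the theorem. Let $\sigma(v)$ be the Strahler number of $v$ and $\ell(v)\ge\sigma(v)$ the number of leaves in its subtree. Let $\mathcal C_j$ be the connected finite unions of $j$-dimensional convex polytopes in $X_j$.

A **$j$-box** is a set $K=\prod_{i\le j}[l_i,r_i]\times\{0\}^{d-j}\subset X_j$ with $l_i<r_i$. Its relative interior $K^\circ$ misses $X_{j-1}$. The unique minimizer of $f$ on $K$ is the **corner** $(r_1,\dots,r_j,0,\dots,0)$, which also lies outside $X_{j-1}$.

We assign to each node a set $J_v\subset\{1,\dots,d\}$ and $j$-boxes $K_{v,j}$ for $j\in J_v$, such that
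$$\sigma(v)\le|J_v|\le\ell(v),\qquad K_{v,i}\subset K_{v,j}\ \text{ for } i<j\text{ in }J_v.\tag{3}$$
The root receives all dimensions and the boxes $X_j$. We always put $j_v:=\max J_v$.

Let $v$ be an inner node and $J':=J_v\setminus\{j_v\}$. Name its children so that $\sigma(w)\le\sigma(u)$. Then $\sigma(w)\le\sigma(v)-1\le|J'|$. Define

- $J_w$ as the $\min\{|J'|,\ell(w)\}$ largest elements of $J'$;
- $J_u$ as $j_v$ together with the $\min\{|J'|,\ell(u)-1\}$ smallest elements of $J'$.

Both sets satisfy the bounds in (3). Their union is $J_v$, since $\ell(u)+\ell(w)\ge|J_v|$.

If $j$ belongs to only one of the two sets, that child inherits $K_{v,j}$. If the sets intersect, their smallest common element is $i:=\min J_w$. Let $t$ be the midpoint of the $i$-th side of $K_{v,i}$. For every common element $j$ put
$$K_{u,j}:=K_{v,j}\cap\{x_i\le t\},\qquad K_{w,j}:=K_{v,j}\cap\{x_i\ge t\}.$$
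These are $j$-boxes because $K_{v,i}\subset K_{v,j}$. The boxes of $w$ are nested, since only its smallest ones were cut. The boxes of $u$ are nested, since those of dimension below $i$ lie in $\{x_i=0\}$. So (3) is preserved.

Next we define the intervals. At the root let $a_v:=0$, and at a leaf let $b_v:=\max_{K_{v,j_v}}f$. At an inner node, with $k:=\max J'=j_w$, let
$$b_v:=\min_{K_{v,k}}f,\qquad a_u:=b_v,\qquad a_w:=0 .$$
The corner of $K_{v,k}$ belongs to $K_{w,k}$. All boxes of $u$ except the largest lie in $K_{v,k}$ and miss this corner. Hence $b_u>a_u$ if $u$ is an inner node. If $u$ is a leaf, then $b_u\ge\max_{K_{v,k}}f>a_u$. Now put
$$U_v:=\{f>a_v\}\cap\bigcup_{j\in J_v}K_{v,j}^\circ .$$

We verify that this is a blueprint in which every inner node is a graft. The sets $U_u,U_w$ are disjoint subsets of $U_v\cap\{f\ge b_v\}$, and $\inf_{U_w}f=b_v$.

For $\lambda\in(a_v,b_v)$, the set $W:=K^\circ_{v,j_v}\cap\{f>\lambda\}$ is non-empty, convex, and relatively open. By (3), $W\subset U_v(\lambda)\subset\overline W$. Fix a $j_v$-simplex $\Delta\subset W$. For every convex polytope $E\subset U_v(\lambda)$ we have
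$$\operatorname{conv}(E\cup\Delta)\subset E\cup W\subset U_v(\lambda).$$
These hulls are members of $\mathcal C_{j_v}$, and all contain $\Delta$. This gives the covering requirement in (B2). It also gives (B1), since $U_v(\lambda)$ is a countable union of convex polytopes.

For (B3), let $x\in X_j^\circ$ lie on none of the finitely many cutting hyperplanes. Descend from the root through nodes with $x\in K^\circ_{v,j}$ until $j_v=j$ for the first time. This happens at the latest at a leaf, and at that node $a_v=0$. Then pass to the child $u$ as long as $f(x)>b_v$. The node at which this stops is as required.

Lemma 11 completes the proof. ∎

### 5.2 Proofs for Section 4

We begin with a consequence of flatness.

**Lemma 12.** *Let $\mathfrak a\ll\mathcal H^d$ and $\mathfrak c$ be base measures on $A$ and $C$, with $\mathcal H^d(C)=0$ and $\mathfrak c(A)>0$. Then every base measure $\mathfrak b$ whose support contains $A\cup C$ satisfies $\mathfrak b(C)=0$.*

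**Proof of Lemma 12:** The restriction $\mathfrak b|_A$ is a multiple of $\mathfrak a$, so $\mathfrak b(A\cap C)=0$. The restriction $\mathfrak b|_C$ is a multiple of $\mathfrak c$. Since $\mathfrak c(A\cap C)>0$, this multiple is zero. ∎

**Proof of Theorem 7:** *(a).* For each closed ball $K$ with rational center and radius, the assumption provides countably many base measures below $\mathcal H^d|_K$ whose supports cover almost all of $K$. By Fubini's theorem there is a line $L$ such that, for all these balls at once, the supports cover $\mathcal H^1$-almost all of $K\cap L$.

The assumption on segments provides a base measure $\mathfrak c\le\mathcal H^1|_L$ with compact support $C$. This set is infinite, and it is a segment if base sets are connected. Choose a rational ball $K$ with $\mathfrak c(K)>0$ and $C\not\subset K$. By the choice of $L$, some base measure $\mathfrak a\le\mathcal H^d|_K$ has a support $A$ with $\mathfrak c(A)>0$.

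Let $P:=\mathcal H^d|_K+\mathcal H^1|_C$. Subadditivity would give some $\mathfrak b\in\mathcal Q_P(A\cup C)$. Its support leaves $K$, so it has mass outside $K$, and this mass lies on $C$. This contradicts Lemma 12.

*(b).* Some $P_0$-adapted simple measure below $P_0$ has direct siblings $A_1,A_2$, with levels $\mathfrak a_1,\mathfrak a_2\ll\mathcal H^d$. Both sets have positive volume. Hence $\mathcal H^d(A_1\cap(A_2-z))>0$ for some $z\ne0$. By Fubini's theorem, some line $L$ parallel to $z$ meets both $A_1$ and $A_2$ in positive length. Let $P:=P_0+\varepsilon\nu$, and assume that the base is $P$-subadditive.

Take an isomonotone approximation of $\varepsilon\nu$ with single roots $C_n$, and let $\mathfrak c_n$ be their levels. The $C_n$ are intervals increasing to $L$. Every other node is a non-degenerate subinterval of $C_n$, so it has positive $\mathfrak c_n$-measure. By flatness, the $n$-th simple measure is therefore absolutely continuous with respect to $\mathfrak c_n$. Hence there is $n_0$ such that
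$$\mathfrak c_n(A_1)>0\quad\text{and}\quad\mathfrak c_n(A_2)>0\qquad\text{for all }n\ge n_0 .$$

Apply subadditivity to $\mathfrak a_1$ and $\mathfrak c_{n_0}$. By Lemma 12, the resulting $\mathfrak b_1\in\mathcal Q_P(A_1\cup C_{n_0})$ cannot majorize $\mathfrak c_{n_0}$, so $\mathfrak b_1\ge\mathfrak a_1$. Its support meets $A_2$ in positive $P$-measure. A second application gives $\mathfrak b\in\mathcal Q_P(A_1\cup A_2)$ with $\mathfrak b\ge\mathfrak a_1$ or $\mathfrak b\ge\mathfrak a_2$.

Suppose that $\mathfrak b(C_n)>0$ for some $n\ge n_0$. Subadditivity for $\mathfrak b$ and $\mathfrak c_n$ then gives a base measure that charges $C_n$ and whose support contains $A_1\cup C_n$. This contradicts Lemma 12. Hence $\mathfrak b(L)=0$, and so $\mathfrak b\le P_0$. This contradicts the strict motivation of $A_1,A_2$. ∎

**Proof of Theorem 9:** Let $\mathfrak b\le P_{\rm sk}$ be a base measure on $B$. If $\mathcal H^d(B)>0$, flatness inside the ball $2K$ shows that $\mathfrak b\ll\mathcal H^d$, so $\mathfrak b\le\mathcal H^d|_K$. We then call $\mathfrak b$ and $B$ **thick**. Otherwise $\mathfrak b\le\mathcal H^1|_{[-2,2]}$, and we call them **thin**. The same alternative holds below $P_{\rm lol}\le P_{\rm sk}$.

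*(a).* For $n\ge2$, the simple measure
$$\mathcal H^d|_K+\mathcal H^1|_{[0,1]}+\mathcal H^1|_{[1+1/n,\,2]}$$
has the structure $\{K,[1+1/n,2]\}$. No thick or thin set contains both roots, so it is $P_{\rm lol}$-adapted. Thus $\{K,(1,2]\}$ is an adapted limit of the lollipop.

Now let $Q_n$ on $F_n$ yield an adapted limit of the skewer. Since $\mathcal H^1|_{[-2,2]}$ is a base measure, groundedness allows at most one thin root. For large $n$, the measure $Q_n$ charges both $[-2,-1)$ and $(1,2]$. So there is a thin root, and by connectedness it contains $[-1,1]$. All other roots miss the axis. Their subtrees therefore consist of thick sets and carry the absolutely continuous part of $Q_n$.

Replace the thin root and its subtree by the single base measure $\mathcal H^1|_{[0,2]}$. This gives an isomonotone approximation of the lollipop, and we check that it is adapted.

No base measure below $P_{\rm lol}$ has two of its roots in its support. For two thick roots this follows from groundedness for $P_{\rm sk}$, and for a thick root and $[0,2]$ it follows from the alternative above. The conditions for all other siblings involve only thick base measures, which are the same for $P_{\rm lol}$ and $P_{\rm sk}$.

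We obtain an adapted limit of the lollipop that has $[0,2]$ as a root. It differs from $\{K,(1,2]\}$.

*(b).* Let $P\le P'$ be in $\mathcal P_{\mathcal A}$. Suppose that a root of $c_{\mathcal A}(P)$ meets two roots of $c_{\mathcal A}(P')$ in positive $P$-measure. The same then holds for the corresponding roots of adapted approximations, at a sufficiently large index. Two applications of $P'$-subadditivity give a base measure below $P'$ whose support contains all three. This contradicts groundedness. Since the roots of $c_{\mathcal A}(P')$ carry all of $P'$, the clustering $c_{\mathcal A}$ is monotone.

Finally, let $c$ be a monotone additive clustering that is defined at the lollipop. The axioms give
$$c\bigl(\mathcal H^d|_K+\mathcal H^1|_{[0,1]}\bigr)=\{K\},\qquad c\bigl(\mathcal H^1|_{[0,2]}\bigr)=\{[0,2]\}.$$
Both measures are below $P_{\rm lol}$, so each is carried by one root of $c(P_{\rm lol})$. These roots both contain almost all of $[0,1]$, so they coincide. Hence one root carries all of $P_{\rm lol}$.

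If $c(P_{\rm lol})$ were an isomonotone limit, the corresponding approximating root would eventually have positive volume and contain a point outside $K$. It would be neither thick nor thin, which is impossible. ∎
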